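\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\title{\bf A Short Proof of Linear Convergence of SVRG\\ under Restricted Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The main theorem of Qu, Li and Xu says that proximal SVRG, run on a convex M-estimator with restricted strong convexity, converges linearly down to a statistical tolerance with probability $1-c_1/n$. We give a self-contained proof made of two lemmas and one use of Markov's inequality. It rests on a pathwise inequality for a single step. Summing this inequality gives the contraction, and summing its square gives the probability bound. One correction to the statement is unavoidable: $c_1$ is not universal, even with the epoch length $2n$ used in the original proof. We give $c_1$ explicitly, and show by examples that it must depend on the conditioning, on the radius of the side constraint, and on the target accuracy.
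\end{abstract}

\section{Introduction}
This paper gives a short convergence proof for the stochastic variance reduced gradient method (SVRG) \citep{jz,xz} on the problem
\begin{equation}\label{obj}
\min_{\psi(\theta)\le\rho}\ G(\theta),\qquad
G(\theta)=F(\theta)+\lambda\psi(\theta),\qquad
F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),
\end{equation}
where the $f_i$ are convex and smooth and $\psi$ is a norm on $\R^p$. Lasso, group Lasso and $\ell_1$-regularized logistic regression have this form. They are not strongly convex when $p>n$, but they often satisfy \emph{restricted strong convexity} (RSC).

\citet[Theorem 1]{qlx} assert that RSC is enough. With $\alpha$ the usual contraction factor of SVRG, the optimality gap is at most $\kappa^2$ after $3\log(\text{initial gap}/\kappa^2)/\log(1/\alpha)$ epochs, with probability $1-c_1/n$, for every $\kappa^2$ above a statistical tolerance. Their proof uses six lemmas to obtain a recursion whose error term depends on a bound for the current gap. It then runs an induction over blocks of epochs, with decreasing tolerances, increasing Markov thresholds and a union bound.

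\subsubsection*{Contribution of the paper}
We prove this theorem for the same algorithm, the same output, the same $\alpha$ and the same number of epochs. The proof has two ingredients.
\begin{itemize}
\item A growth inequality that is \emph{linear} in the gap and holds on the whole feasible set (Lemma~\ref{lem:growth}). It removes the induction over blocks.
\item A one-step inequality in which the gradient noise is measured at the optimum (Lemma~\ref{lem:epoch}). This noise does not depend on the current iterate, so there is no variance term to absorb. We need no auxiliary full-gradient iterate and no lemma on nonexpansiveness. Both the inequality and its square telescope.
\end{itemize}
The only outside facts we use are textbook properties of smooth convex functions.

Our statement differs from the printed one in the failure probability, and it has to. \citet{qlx} call $c_1$ universal, and \emph{in that literal form the theorem is false} (Proposition~\ref{prop:counter}). We prove the bound $c_1/m$, where $m$ is the epoch length and $c_1$ is explicit. This gives $c_1/n$ whenever $m\ge n$; the original proof takes $m=2n$ in its last step. We do not treat their Theorem 2, which concerns a different algorithm for non-convex penalties.

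\subsubsection*{Related work}
RSC, decomposability and the cone inequality that opens Lemma~\ref{lem:growth} come from \citet{nrwy} and \citet{anw}. The latter paper also contains the induction over decreasing tolerances, for batch gradient methods. Both \citet{qlx} and \citet{tbgd} adapt it to randomized methods. For SAGA and SDCA, \citet{saga} and \citet{sdca} assume that $\lambda$ is at least a constant times the product of $\rho$ and the RSC tolerance, and obtain a single contraction in expectation until the statistical accuracy is reached. Trading the radius against $\lambda$ is thus not our idea. Lemma~\ref{lem:growth} is a compact form of it.

For strongly convex objectives, \citet{fl} give a short version of the analysis of \citet{xz}. Both measure the noise at the current iterate and bound an expectation. Markov's inequality then gives failure probability $1/n$ only after about $\log n$ further epochs. Measuring the noise at the optimum is a standard device for SGD \citep{mb,nsw,bm}, and our bound on its second moment is that of \citet{jz} and \citet{xz}. What we add is a pathwise use of this device that retains the regularizer's share of the gap, followed by the squaring step. \citet{zhm} prove high-probability bounds for SAG and SAGA by a different argument, which bounds the staleness of stored gradients.

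\section{Problem Setup and Notations}\label{sec:setup}
Each $f_i:\R^p\to\R$ is convex with $L$-Lipschitz gradient, and $\lambda,\rho>0$. We write $\|\cdot\|$ for the Euclidean norm and $\Omega=\{\theta:\psi(\theta)\le\rho\}$ for the feasible set. Let $\hat\theta$ be a solution of \eqref{obj}, and let
\[
g(\theta)=G(\theta)-G(\hat\theta)
\]
be the optimality gap. The true parameter $\theta^*$ and the initial point $\theta^0$ lie in $\Omega$. The data are fixed, and all probabilities refer to the sampling in the algorithm.

\subsection{RSC}
We assume that $F$ satisfies RSC with parameters $(\sigma,\tau)$, where $\tau\ge0$. That is, for all $\theta,\theta'\in\Omega$,
\begin{equation}\label{rsc}
F(\theta)-F(\theta')-\langle\nabla F(\theta'),\theta-\theta'\rangle
\ge\frac\sigma2\|\theta-\theta'\|^2-\tau\psi^2(\theta-\theta').
\end{equation}

\subsection{Assumptions on $\psi(\theta)$}
We assume that $\psi$ is decomposable for a pair of subspaces $M\subseteq\bar M$:
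\[
\psi(x+y)=\psi(x)+\psi(y)\qquad\text{for }x\in M,\ y\in\bar M^\perp.
\]
A subspace in a subscript denotes orthogonal projection. The subspace compatibility is $H=\sup\{\psi(x):x\in\bar M,\ \|x\|\le1\}$. Finally, we assume $\lambda\ge2\psi^*(\nabla F(\theta^*))$, where $\psi^*$ is the dual norm.

\section{Main Result}
Algorithm~\ref{alg} is the method analyzed by \citet{qlx}. Superscripts count epochs and subscripts count inner steps. The counterexamples are in Appendix~\ref{app:counter}, and all other proofs are in Appendix~\ref{app:proofs}.

\begin{algorithm}[ht]
\caption{Proximal SVRG}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} epoch length $m$, step size $\beta>0$, initial point $\theta^0\in\Omega$
\FOR{$s=1,2,\dots$}
\STATE $\theta_0=\tilde\theta=\theta^{s-1}$
\FOR{$k=1,\dots,m$}
\STATE Draw $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past
\STATE $v_{k-1}=\nabla f_{i_k}(\theta_{k-1})-\nabla f_{i_k}(\tilde\theta)+\nabla F(\tilde\theta)$
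\STATE $\theta_k=\arg\min_{\theta\in\Omega}\ \frac12\|\theta-(\theta_{k-1}-\beta v_{k-1})\|^2+\beta\lambda\psi(\theta)$
\ENDFOR
\STATE $\theta^s=\frac1m\sum_{k=1}^m\theta_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Results for convex $G(\theta)$}
\begin{definition}[List of notations]
The first three items are the quantities of \citet{qlx}.
\begin{itemize}
\item Modified RSC parameter: $\bar\sigma=\sigma-64\tau H^2$.
\item Contraction factor:
$\alpha=\dfrac1Q+\dfrac{4L\beta(m+1)}{(1-4L\beta)m}$, where $Q=\bar\sigma\beta(1-4L\beta)m$.
\item Statistical tolerance: $e^2=8\tau\delta^2/Q$, where $\delta=8H\|\hat\theta-\theta^*\|+8\psi(\theta^*_{M^\perp})$.
\item Two abbreviations:
$\gamma=\dfrac{1+8\tau\rho/\lambda}{\bar\sigma\beta m}$ and
$\varepsilon=\dfrac{2\tau\delta^2}{\bar\sigma\beta m}=\dfrac{(1-4L\beta)e^2}{4}$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm}
In the setting of Section~\ref{sec:setup}, suppose that $\bar\sigma>0$ and $\alpha\in[0,1)$. Let $\kappa^2>0$ and
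\begin{equation}\label{epochs}
s>3\log\Big(\frac{G(\theta^0)-G(\hat\theta)}{\kappa^2}\Big)\Big/\log(1/\alpha).
\end{equation}
Then $G(\theta^s)-G(\hat\theta)\le\kappa^2$ with probability at least $1-c_1/m$, where
\begin{equation}\label{c1}
c_1=\frac{42}{\bar\sigma\beta}\left(\frac{1+8\tau\rho/\lambda}{\alpha^{1/3}}+\frac{6\tau\delta^2}{\kappa^2}\right).
\end{equation}
In particular, if $m\ge n$, the probability is at least $1-c_1/n$.
\end{theorem}

We compare this with the statement of \citet{qlx}.
\begin{enumerate}
\item Their statement has two more hypotheses, $n>c\rho^2\log p$ and $\kappa^2\ge e^2/(1-\alpha)$. We use neither. In statistical models the first one keeps $\tau\rho/\lambda$ bounded; see Section~\ref{sec:lasso}.
\item Since $\alpha>4L\beta$, the constant $c_1$ is bounded independently of $m$. For the standard step size $\beta=1/(16L)$, it is at most a universal multiple of
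\[
(L/\bar\sigma)\,\big(1+\tau\rho/\lambda+\tau\delta^2/\kappa^2\big).
\]
\item The dependence on $\bar\sigma\beta$ and $\tau\rho/\lambda$ is already present in their proof. Its failure probability is $2\log8/(k_1\log(1/\alpha))$, for a threshold $k_1\le(1-\alpha)Q\lambda/(90\tau\rho)$. The term $\tau\delta^2/\kappa^2$ is absent there because the last step bounds the expected gap by $\kappa^2$, rather than the gap itself.
\end{enumerate}

None of these three dependences can be removed.

\begin{proposition}\label{prop:counter}
Choose one of the quantities $\bar\sigma\beta$, $\tau\rho/\lambda$ and $\tau\delta^2/\kappa^2$. There is a sequence of instances with $n\to\infty$, $m=2n$ and $\beta=1/(16L)$, in which $p$, $\rho$ and the other two quantities are constant, such that:
\begin{itemize}
\item the hypotheses of Theorem~\ref{thm} hold, as do $n>c\rho^2\log p$ (for any given $c$) and $\kappa^2\ge e^2/(1-\alpha)$;
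\item $\Prob(g(\theta^s)>\kappa^2)$ stays bounded away from zero.
\end{itemize}
\end{proposition}

When $\kappa^2$ is as small as $e^2/(1-\alpha)$, or $m$ is only of order $L/\bar\sigma$, the bound $c_1/m$ need not be small. The same two lemmas cover these cases, either in expectation or for the best snapshot.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm}, suppose that $\kappa^2\ge e^2/(1-\alpha)$ and $\gamma+2L\beta\le\alpha$. Then
\[
\E\,g(\theta^s)\le\kappa^2
\qquad\text{and}\qquad
\Prob\Big(\min_{t\le s}g(\theta^t)>\kappa^2\Big)\le\Big(\frac{1+3\alpha}{4}\Big)^s\,\frac{g(\theta^0)}{\kappa^2}.
\]
\end{corollary}

The condition $\gamma+2L\beta\le\alpha$ holds if $8\tau\rho/\lambda\le4L\beta$, and also if $8\tau\rho/(\lambda Q)\le2L\beta$. For $\beta=1/(16L)$ the latter follows from $k_1\ge1$, without which the Markov step of the original proof says nothing.

\subsubsection{Sparse regression}\label{sec:lasso}
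Let $\psi=\|\cdot\|_1$, let $\theta^*$ have $r$ non-zero entries, and let $M=\bar M$ be the corresponding coordinate subspace. Then $H=\sqrt r$ and $\delta=8\sqrt r\|\hat\theta-\theta^*\|$. In the Lasso setting of \citet{qlx}, $\tau$ has order $\log p/n$ and $\lambda$ has order at least $\sqrt{\log p/n}$. So $n>c\rho^2\log p$ makes $\tau\rho/\lambda$ bounded. With $\beta=1/(16L)$ and $\alpha<1$, the failure probability in Theorem~\ref{thm} is then $O(L/(\bar\sigma m))$ for all
\[
\kappa^2\ge\tau\delta^2=64\,\tau r\,\|\hat\theta-\theta^*\|^2 .
\]
When $r\log p=o(n)$, this threshold is negligible next to the statistical error $\|\hat\theta-\theta^*\|^2$.

\section{Conclusion and future work}
Linear convergence of SVRG under RSC, with failure probability of order $1/m$, follows from one growth inequality and one pathwise inequality. We have used only second moments and have not optimized the constants. It is natural to ask whether higher powers of the same inequality give a failure probability that is exponentially small in $\bar\sigma\beta m$.

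\appendix

\section{The constant $c_1$ is not universal}\label{app:counter}
Nothing in this appendix is used in the proof of Theorem~\ref{thm}.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
In all three examples $n$ is large, $p=1$, $\psi=|\cdot|$, $m=2n$, $L\beta=1/16$, $s=1$ and $\kappa^2=0.9\,g(\theta^0)$. Then
$\alpha=\frac{4}{3\bar\sigma\beta m}+\frac{m+1}{3m}$,
and \eqref{epochs} holds as soon as $\alpha<0.9^3=0.729$.

\medskip\noindent\emph{(i) Dependence on $\bar\sigma\beta$.}
Let $f_i(\theta)=\theta^2/2$ for $i\le64$, and $f_i=0$ otherwise. Take $L=1$, $\sigma=64/n$, $\tau=0$, $M=\bar M=\R$, $\lambda=\sigma/4$, $\rho=10$, $\theta^*=\hat\theta=0$ and $\theta^0=1$. Then $\bar\sigma\beta m=8$, $\alpha\to1/2$ and $e^2=0$.

With probability $(1-64/n)^{2n}\to\exp(-128)$, no index $i\le64$ is drawn. On this event $v_{k-1}=\sigma$ for every $k$, so each step moves left by between $\frac34\beta\sigma$ and $\frac54\beta\sigma$. The iterates stay in $[-9,1]$, and their average is at most $1-\frac38\beta\sigma m=-2$. As $g$ is increasing in $|\theta|$, we get $g(\theta^1)>g(\theta^0)$.

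\medskip\noindent\emph{(ii) Dependence on $\tau\rho/\lambda$.}
Take $\sigma=1$ and $\tau=1/2$, so that every convex $F$ satisfies \eqref{rsc}. Take $M=\bar M=\{0\}$, so that $H=0$ and $\bar\sigma=1$. Let $f_i=0$, $L=1$, $\lambda=n^{-2}$, $\theta^*=\hat\theta=0$ and $\theta^0=\rho=1$. Then $\delta=0$ and $\alpha\to1/3$. Every iterate satisfies $\theta_k=1-k\beta\lambda>0.9$, so $g(\theta^1)>\kappa^2$ surely.

\medskip\noindent\emph{(iii) Dependence on $\tau\delta^2/\kappa^2$.}
Keep $\sigma,\tau,M,\bar M$ as in (ii). Let $K=10^7$ and
\[
f_i(\theta)=\tfrac12\mathbf 1_{\{i\le K\}}(\theta-1)^2-\theta+\tfrac12(\theta-2)_+^2 .
\]
Take $L=2$, $\lambda=1$, $\theta^*=\rho=3$ and $\theta^0=3/2$. Then $|F'(\theta^*)|=2K/n\le\lambda/2$. On $[0,2]$ we have $G(\theta)=\frac K{2n}(\theta-1)^2$, so $\hat\theta=1$ and $g(\theta^0)=K/(8n)$. Also $\delta=24$, $Q=3n/64$, $e^2=49152/n$ and $\alpha\to1/3$. Hence $\kappa^2\ge e^2/(1-\alpha)$.

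With probability $(1-K/n)^{2n}\to\exp(-2K)$, no index $i\le K$ is drawn. On this event $v_{k-1}=\frac K{2n}-1$ and $\theta_k=(\theta_{k-1}-\frac K{64n})_+$. At most $96n/K$ of the iterates $\theta_1,\dots,\theta_m$ are non-zero. Their average therefore lies in $[0,72/K]\subset[0,\frac12)$, and again $g(\theta^1)>g(\theta^0)$.
\end{proof}

Repeating every $f_i$ equally often increases $n$ without changing the law of the iterates. So example (i), with $m$ held fixed, also shows that a bound of order $1/n$ requires $m$ to grow with $n$.

\section{Proofs}\label{app:proofs}
We center the losses and the regularizer at $\hat\theta$:
\begin{align*}
D_i(\theta)&=f_i(\theta)-f_i(\hat\theta)-\langle\nabla f_i(\hat\theta),\theta-\hat\theta\rangle,
\qquad D=\frac1n\sum_{i=1}^nD_i,\\
P(\theta)&=\lambda\psi(\theta)-\lambda\psi(\hat\theta)+\langle\nabla F(\hat\theta),\theta-\hat\theta\rangle .
\end{align*}
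Then $g=D+P$. Convexity and smoothness give $0\le D_i(\theta)\le\frac L2\|\theta-\hat\theta\|^2$, and the first-order optimality of $\hat\theta$ gives $P\ge0$ on $\Omega$. In particular $D\le g$ on $\Omega$.

A convex function $f$ on $\R^p$ with $L$-Lipschitz gradient satisfies
\[
\|\nabla f(x)-\nabla f(y)\|^2\le2L\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big)
\]
\citep[Theorem 2.1.5]{nes}. Applying this to $D_i$ at $\theta$ and $\hat\theta$, in both orders, gives
\begin{align}
\|\nabla D_i(\theta)\|^2&\le2LD_i(\theta),\label{sm1}\\
\|\nabla D_i(\theta)\|^2&\le2L\big(\langle\nabla D_i(\theta),\theta-\hat\theta\rangle-D_i(\theta)\big).\label{sm2}
\end{align}

\subsection{SVRG with convex objective function}
The first lemma is the only place where the statistical assumptions enter.

\begin{lemma}\label{lem:growth}
If $\bar\sigma>0$, then $\|\theta-\hat\theta\|^2\le2\beta m\,(\gamma g(\theta)+\varepsilon)$ for every $\theta\in\Omega$.
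\end{lemma}

\begin{proof}
Let $d=\theta-\theta^*$ and $t=\psi(\theta^*_{M^\perp})$. The triangle inequality and decomposability give
\[
\psi(\theta)\ge\psi(\theta^*_M)+\psi(d_{\bar M^\perp})-t-\psi(d_{\bar M})
\ge\psi(\theta^*)+\psi(d)-2t-2H\|d\| .
\]
Convexity and the choice of $\lambda$ give $F(\theta)-F(\theta^*)\ge-\frac\lambda2\psi(d)$. Since $g(\theta)\ge G(\theta)-G(\theta^*)$, we obtain the cone inequality
\[
\psi(\theta-\theta^*)\le4H\|\theta-\theta^*\|+4t+2g(\theta)/\lambda .
\]
Add this to the same inequality at $\hat\theta$. With $x=\psi(\theta-\hat\theta)$ and $y=4H\|\theta-\hat\theta\|+\delta$, the triangle inequality yields $x\le y+2g(\theta)/\lambda$. Multiply by $x$, and use $x\le2\rho$ and $xy\le(x^2+y^2)/2$:
\[
x^2\le y^2+8\rho g(\theta)/\lambda\le32H^2\|\theta-\hat\theta\|^2+2\delta^2+8\rho g(\theta)/\lambda .
\]
By RSC, $\frac\sigma2\|\theta-\hat\theta\|^2\le D(\theta)+\tau x^2\le g(\theta)+\tau x^2$. Therefore
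\[
\frac{\bar\sigma}2\|\theta-\hat\theta\|^2\le(1+8\tau\rho/\lambda)\,g(\theta)+2\tau\delta^2 . \qedhere
\]
\end{proof}

The second lemma describes one epoch.

\begin{lemma}\label{lem:epoch}
Suppose that $\bar\sigma>0$ and $\gamma+2L\beta\le1$. Run one epoch from a fixed $\tilde\theta\in\Omega$, and call its output $\theta^+$. Put $w=\gamma g(\tilde\theta)+\varepsilon$ and $b=w+2L\beta g(\tilde\theta)$. Then there is a random variable $X$ with
\[
g(\theta^+)\le b+X,\qquad \E X=0,\qquad \E X^2\le76\,wb .
\]
\end{lemma}

\begin{proof}
Write $r_k=\|\theta_k-\hat\theta\|^2$, and let $\E_k$ be the expectation over $i_k$ given the past. The noise vectors $\zeta_i=\nabla D(\tilde\theta)-\nabla D_i(\tilde\theta)$ average to zero. By \eqref{sm1} and $2L\beta\le1$, they satisfy
\begin{equation}\label{noise}
u:=\frac{\beta^2}n\sum_{i=1}^n\|\zeta_i\|^2\le2L\beta^2g(\tilde\theta),
\qquad
\beta\|\zeta_i\|\le2L\beta\sqrt{r_0}\le\sqrt{r_0}.
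\end{equation}

\emph{One step.} Let $i=i_k$. Since $v_{k-1}=\nabla D_i(\theta_{k-1})+\zeta_i+\nabla F(\hat\theta)$, the point $\theta_k$ minimizes $\|\theta-z\|^2+2\beta P(\theta)$ over $\Omega$, where $z=\theta_{k-1}-\beta(\nabla D_i(\theta_{k-1})+\zeta_i)$. This function is $2$-strongly convex, so its value at $\hat\theta$ exceeds its minimum by at least $r_k$. Hence $r_k+2\beta P(\theta_k)\le\|z-\hat\theta\|^2$. Expanding the square and using \eqref{sm2} with $2L\beta\le1$, we get
\begin{align}
r_k+2\beta P(\theta_k)
&\le r_{k-1}-2\beta\langle\nabla D_i(\theta_{k-1}),\theta_{k-1}-\hat\theta\rangle+2\beta^2\|\nabla D_i(\theta_{k-1})\|^2+Z_k\notag\\
&\le r_{k-1}-A_k+Z_k,\label{step}
\end{align}
where
\[
A_k=2\beta D_i(\theta_{k-1})\ge0,\qquad
Z_k=-2\beta\langle\zeta_i,\theta_{k-1}-\hat\theta\rangle+2\beta^2\|\zeta_i\|^2 .
\]
By \eqref{noise}, $|Z_k|\le2\beta\|\zeta_i\|(\sqrt{r_{k-1}}+\sqrt{r_0})$. Thus
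\begin{equation}\label{moments}
\E_kA_k=2\beta D(\theta_{k-1}),\qquad \E_kZ_k=2u,\qquad \E_kZ_k^2\le8u(r_{k-1}+r_0).
\end{equation}

\emph{Summing.} Let $N=\sum_{k=1}^m\big(Z_k-A_k-\E_k[Z_k-A_k]\big)$ and $X=N/(2\beta m)$, so that $\E X=0$. The sum of \eqref{step} over $k$ reads
\[
r_m+2\beta\sum_{k=1}^m\big(P(\theta_k)+D(\theta_{k-1})\big)\le r_0+2mu+N .
\]
The left side is at least $2\beta\sum_{k=1}^mg(\theta_k)$, because $r_m\ge2\beta D(\theta_m)$ and $D(\theta_0)\ge0$. Lemma~\ref{lem:growth} gives $r_0\le B:=2\beta mw$. By convexity of $g$ and \eqref{noise},
\begin{equation}\label{average}
g(\theta^+)\le\frac1m\sum_{k=1}^mg(\theta_k)\le w+\frac u\beta+X\le b+X .
\end{equation}

\emph{Summing the squares.} By \eqref{step}, $r_k^2+A_k^2\le(r_k+A_k)^2\le(r_{k-1}+Z_k)^2$. This telescopes to $\sum_kA_k^2\le r_0^2+\sum_k(2r_{k-1}Z_k+Z_k^2)$. The terms of $N$ are orthogonal, so by \eqref{moments},
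\begin{align*}
\E N^2\le2\sum_{k=1}^m\E(A_k^2+Z_k^2)
&\le2r_0^2+4\sum_{k=1}^m\E(r_{k-1}Z_k+Z_k^2)\\
&\le2r_0^2+u\sum_{k=1}^m(40\,\E r_{k-1}+32\,r_0).
\end{align*}
Lemma~\ref{lem:growth} and \eqref{average} give $\frac1m\sum_{k=1}^m\E r_k\le2\beta m(\gamma b+\varepsilon)\le2B$, since $b\le g(\tilde\theta)+\varepsilon$ and $\gamma\le1$. Hence $\sum_{k=1}^m\E r_{k-1}\le3mB$ and $\E N^2\le2B^2+152\,umB$. Dividing by $(2\beta m)^2$ gives $\E X^2\le2w^2+76\,wu/\beta\le76\,wb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Write $g_t=g(\theta^t)$ and $h=\alpha^{1/3}/2\le1/2$. In this notation \eqref{epochs} says $h^sg_0<2^{-s}\kappa^2$, and the claim is
\[
\Prob(g_s>\kappa^2)\le21\gamma/h+126\,\varepsilon/\kappa^2 .
\]
We may assume $s\ge1$ and $\gamma\le h/2$, since otherwise there is nothing to prove. The hypothesis $\alpha\ge0$ forces $4L\beta<1$, and then $4L\beta\le\alpha/(1+\alpha)\le\sqrt\alpha/2\le h$. So $\gamma+2L\beta\le h$, and Lemma~\ref{lem:epoch} applies to each epoch, conditionally on the earlier ones. Taking expectations in it gives $\E g_{t+1}\le h\,\E g_t+\varepsilon$, whence $\E g_t\le h^tg_0+2\varepsilon$.

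Now use $X\le b+X^2/(4b)$ in the epoch that starts at $\theta^t$. (If $b=0$, then $X=0$ and we read the quotient as $0$.) Since $2b=4L\beta g_t+2w$, we have on every sample path
\[
g_{t+1}\le hg_t+R_t,\qquad R_t:=2w+\frac{X^2}{4b}\ge0 .
\]
The variance bound and $\gamma\le1/4$ give $\E R_t\le21(\gamma\,\E g_t+\varepsilon)\le21(\gamma h^tg_0+\frac32\varepsilon)$. Unrolling the recursion,
\[
g_s\le h^sg_0+U\le\frac{\kappa^2}2+U,\qquad U:=\sum_{t=0}^{s-1}h^{s-1-t}R_t\ge0 .
\]
As $s2^{-s}\le1/2$, we have
\[
\E U\le21\gamma sh^{s-1}g_0+63\varepsilon\le\frac{21\gamma}{h}\cdot\frac{\kappa^2}2+63\varepsilon .
\]
Markov's inequality for $U$ at level $\kappa^2/2$ proves the claim.
\end{proof}

\subsection{Proof of the corollary}
\begin{proof}[Proof of Corollary~\ref{cor}]
Since $\varepsilon\le e^2/4\le(1-\alpha)\kappa^2/4$, Lemma~\ref{lem:epoch} gives
\begin{equation}\label{rec}
\E[g_{t+1}\mid\theta^0,\dots,\theta^t]\le\alpha g_t+(1-\alpha)\kappa^2/4 .
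\end{equation}
Put $y=\alpha^{s/3}\le1$, so that $yg_0\le\kappa^2$ by \eqref{epochs}. Iterating \eqref{rec} gives $\E g_s\le\big(y^2+(1-y^3)/4\big)\kappa^2\le\kappa^2$.

On the event $g_t>\kappa^2$, the right side of \eqref{rec} is at most $\frac{1+3\alpha}4g_t$. So $V_t=g_t\mathbf 1\{g_0,\dots,g_t>\kappa^2\}$ satisfies $\E V_{t+1}\le\frac{1+3\alpha}4\E V_t$. Markov's inequality for $V_s$ gives the second claim.
\end{proof}

\end{document}
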